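# Five snapshots suffice: the exact sample size for finding influencers in a large social network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the SONIC model, $N$ users form $K$ hidden communities, and each community responds to at most $s$ hidden influencers. Existing guarantees for recovering such a network need the number of observations $T$ to grow with $N$. We show that this is unnecessary when each follower's response is of constant size. For Gaussian innovations and $K\asymp(\log N)^a$, the influencers can be recovered as $N\to\infty$ if and only if $T\ge\max\{3s+2,\lfloor a\rfloor+1\}$. A polynomial-time algorithm attains this threshold and also estimates the community coefficients at rate $N^{-1/2+o(1)}$. For every $K\le N^{1-\xi}$, the optimal sample size has order $1+\log K/\log(e\log N/\log K)$. For a bounded number of communities, we also treat unknown noise distributions and find the limiting probability of recovery under missing observations.

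*JEL codes:* C14, C23, C32, C38, C55

## 1 Introduction

Let $Y_t\in\mathbb R^N$ collect the opinions of $N$ users at time $t$. A standard description of their interaction is the vector autoregression
$$Y_t=\Theta Y_{t-1}+W_t,\tag{1.1}$$
in which user $i$ follows user $j$ when $\Theta_{ij}\ne0$. Chen, Härdle and Klochkov (2021), henceforth CHK, proposed the SONIC model for this setting. In it, $\Theta$ has only $K$ distinct rows, one per community, and each row has at most $s$ nonzero entries. The users indexing these entries are the *influencers*. CHK want to identify them from a short panel, since the parameters of a social network may drift over a long one. They prove that a good local optimum of a penalized criterion exists, under conditions that force $T\gtrsim N^{4/5}\log N$.

Other methods also rely on a long panel. Sparse autoregression needs $T\gtrsim\log N$ (Basu and Michailidis, 2015; Han, Lu and Liu, 2015), and missing data increase the requirement (Jalali and Willett, 2018; Ruwanpathirana, Tyagi and Wang, 2026). Guarantees for recovering groups in an unobserved network use $T\to\infty$ (Guðmundsson and Brownlees, 2021; Martin et al., 2026; Andreou, Baek and Pipiras, 2027). So do those for detecting dominant units (Parker and Sul, 2016; Kapetanios, Pesaran and Reese, 2021). With fixed $T$, Boot and Juodis (2026) test for peer effects but do not identify the network. Two questions remain:

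- Can the influencers be identified from a number of observations that does not grow with the network?
- If so, exactly how many are needed, and how does this depend on $s$, $K$ and the missing data?

We answer both questions under a bound on the row sums of $|\Theta|$, the normalization of network autoregression (Zhu et al., 2017). CHK instead bound the spectral norm of $\Theta$, which forces each follower's response to be $O(\sqrt{K/N})$. Proposition 2.4 shows that no fixed $T$ suffices in that case. Our results therefore concern a different regime of their model, in which an influencer's effect on each follower does not shrink as the audience grows.

The mechanism is as follows. Individual users cannot be classified from a few observations. Nevertheless, the crowd reveals the mean path of every community with error about $N^{-1/2}$. A wrong set of $s$ users has $s$ free coefficients with which to fit $T-1$ transitions. It succeeds at this precision with probability about $N^{-(T-1-s)/2}$. There are $N^s$ such sets, so we need $T-1>3s$. A second obstruction appears when $K$ grows. A cross-section of $N$ paths in $\mathbb R^T$ determines only about $(\log N)^T$ moments, and these must locate $K$ mean paths. We prove that these two counts give the exact threshold.

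Several ingredients come from earlier work.

- Cross-sectional averaging and the comparison of individual series with estimated factors appear in Pesaran (2006) and Bai and Ng (2006).
- High signal-to-noise ratios are known to reduce the sample size for support recovery (Wainwright, 2009; Jin, Kim and Rao, 2011), also with corrupted covariates (Aksoylar and Saligrama, 2014).
- Our mixture step combines Hermite moments (Wu and Yang, 2020) with simultaneous diagonalization (Leurgans, Ross and Abel, 1993; Huang and Kakade, 2015). Its analysis uses a leave-one-out argument as in Bhaskara et al. (2014). The distribution-free version follows Allman, Matias and Rhodes (2009).
- Moment counting for Gaussian mixtures appears in Ghosal and van der Vaart (2001) and Regev and Vijayaraghavan (2017). Anderson et al. (2014) show that mixtures with generic centers are hard to learn in low dimension.

To our knowledge, the recovery of influencers with fixed $T$ and the thresholds below are new.

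Section 2 gives the model, the algorithm and the results, and Section 3 concludes. The proofs occupy Section 4 and Appendices A and B.

## 2 The model

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_K(A)$ for the $K$-th singular value of $A$, and $A^+$ for its pseudoinverse. For a multi-index $\beta$, we put $x^\beta=\prod_tx_t^{\beta_t}$, $\beta!=\prod_t\beta_t!$ and $|\beta|=\sum_t\beta_t$. The product of the monic Hermite polynomials $\mathrm{He}_{\beta_t}(x_t)$ is $\mathrm{He}_\beta(x)$. The standard normal density on $\mathbb R^T$ is $\varphi$, and $\mathcal F_t=\sigma(W_t,W_{t-1},\dots)$.

Throughout, $s$ and a regularity constant $L\ge4$ are fixed. Constants $c,C$ may depend on them and on any other quantity declared fixed. Running times count real-number operations.

### 2.2 Influencers and community paths

The users are partitioned into $C_1,\dots,C_K$, and row $i$ of $\Theta$ equals $\theta_k^\top$ for $i\in C_k$. Put
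$$V=[\theta_1,\dots,\theta_K],\qquad \Lambda_k=\operatorname{supp}\theta_k,\qquad \mathcal I=\Lambda_1\cup\dots\cup\Lambda_K.$$
We observe the stationary solution of (1.1) at times $1,\dots,T$ and want to find $\mathcal I$.

The *record* of user $i$ is $y_i=(Y_{i1},\dots,Y_{iT})$. For $i\in C_k$,
$$y_i=\mu_k+w_i,\qquad \mu_{kt}=\theta_k^\top Y_{t-1},\qquad w_i=(W_{i1},\dots,W_{iT}).\tag{2.1}$$
We call $\mu_k\in\mathbb R^T$ the *path* of community $k$ and set $\rho=\max_k\|\mu_k\|$. The paths are random and depend on the innovations, because every influencer is also a follower.

### 2.3 Missing observations

As in CHK, $Y_{it}$ is observed when $\delta_{it}=1$. The $\delta_{it}\sim\mathrm{Be}(p_i)$ are independent of each other and of the process. The $p_i$ are unknown and satisfy $p_i\ge p$.

Let $\mathcal O$ be the set of users observed at all $T$ times, and let $\pi_k=|\mathcal O\cap C_k|/|\mathcal O|$. For a set of users $\Lambda$, the usable transitions are
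$$\mathcal T(\Lambda)=\{t\in\{2,\dots,T\}:\ \delta_{j,t-1}=1\text{ for all }j\in\Lambda\}.$$

### 2.4 Moment and selection algorithm

For a polynomial $P=\sum_\beta c_\beta x^\beta$, define
$$\widehat{\mathsf M}[P]=\frac1{|\mathcal O|}\sum_{i\in\mathcal O}\sum_\beta c_\beta\,\mathrm{He}_\beta(y_i),\qquad \mathsf M[P]=\sum_k\pi_kP(\mu_k).$$
Let $u_\beta(x)=x^\beta/\sqrt{\beta!}$. We form two feature vectors $u(x),v(x)$ in one of two ways.

- **(G)** Both consist of all $u_\beta$ with $|\beta|\le D$.
- **(M)** With $D=\lfloor(T-1)/2\rfloor$, the vector $u$ lists the multilinear monomials in $x_1,\dots,x_D$, and $v$ lists those in $x_{D+1},\dots,x_{2D}$.

In both cases the constant $1$ is a feature. Put $\Phi=[u(\mu_1),\dots,u(\mu_K)]$ and $\Psi=[v(\mu_1),\dots,v(\mu_K)]$.

**Algorithm 1.** The inputs are the features, a tolerance $\varepsilon$ and an integer-valued function $r$.

1. Form $\widehat M_0=\widehat{\mathsf M}[uv^\top]$ and $\widehat M_1=\widehat{\mathsf M}[x_Tuv^\top]$. Let $\widetilde M_0$ retain the singular values of $\widehat M_0$ that exceed $N^{-1/4}$, and let $\widehat K$ be its rank.
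2. Take the eigenvectors of $\widehat M_1\widetilde M_0^+$ for the $\widehat K$ eigenvalues of largest modulus. Scale each so that its constant coordinate is $1$. These are the columns of $\widehat\Phi$.
3. If $x_t$ is a feature in $u$, read $\widehat\mu_{kt}$ from $\widehat\Phi$. Otherwise put
$$\widehat\mu_{kt}=\big(\widehat\Phi^+\widehat{\mathsf M}[x_tu]\big)_k\big/\big(\widehat\Phi^+\widehat{\mathsf M}[u]\big)_k.$$
4. Call a set $\Lambda$ with $1\le|\Lambda|\le s$ *admissible for* $z\in\mathbb R^T$ if $|\mathcal T(\Lambda)|\ge r(|\Lambda|)$ and some $c$ vanishing outside $\Lambda$ satisfies
$$\|c\|_1\le1,\qquad\max_{t\in\mathcal T(\Lambda)}|z_t-c^\top Y_{t-1}|\le\varepsilon.$$
For each $k$, return a smallest set $\widehat\Lambda_k$ admissible for $\widehat\mu_k$, together with a corresponding vector $\widehat\theta_k=c$. Put $\widehat{\mathcal I}=\bigcup_k\widehat\Lambda_k$.

If a step is undefined, the output is arbitrary. Step 4 solves $O(\widehat KN^s)$ linear programs. The default tuning, with $D$ referring to (G), is
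$$D=\Big\lfloor\frac{\log N}{(\log\log N)^3}\Big\rfloor,\qquad\varepsilon=N^{-1/2}\exp\Big(\frac{\log N}{\log\log N}\Big),\qquad r(\ell)=3\ell+1.\tag{2.2}$$
It uses neither $K$, nor $L$, nor the $p_i$.

### 2.5 Exact recovery results

#### Conditions

**Assumption 1.** For every $k$:

1. $N/(LK)\le|C_k|\le LN/K$;
2. $|\Lambda_k|\le s$, $\ |\theta_{kj}|\ge1/L$ for $j\in\Lambda_k$, and $\|\theta_k\|_1\le1-1/L$.

Moreover, the communities are separated: $\sigma_K(V)\ge1/L$.

Different communities may share influencers, and no irrepresentable condition is imposed. We use one of two conditions on the innovations.

**Assumption 2.** The $W_t$ are i.i.d. $\mathcal N(0,S)$. The unknown matrix $S$ has unit diagonal and eigenvalues in $[1/L,L]$.

**Assumption 3.** The $W_t$ are i.i.d. and centered, with $\|W_{it}\|_{\psi_2}\le L$ and covariance $S$ satisfying $\|S\|\le L$. For $m\le K$ and every $N\times m$ matrix $U$ with orthonormal columns, $U^\top W_t$ has a density bounded by $L^m$.

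Assumption 2 implies Assumption 3. The latter allows unknown, user-specific noise distributions.

Let
$$\mathcal S_N(T)=\sup_{\widehat{\mathcal I}}\ \inf\ \mathsf P(\widehat{\mathcal I}=\mathcal I),$$
where the supremum is over all estimators and the infimum is over the models satisfying the stated assumptions. Below, $\eta_L$ denotes a quantity that does not depend on $N$ and tends to $0$ as $L\to\infty$.

**Theorem 2.1.** *Suppose Assumptions 1 and 2 hold and $p=1$. Fix $T$ and $a\ge0$, and let $K\ge2$ satisfy $K\asymp(\log N)^a$. Put*
$$T^*=\max\{3s+2,\ \lfloor a\rfloor+1\}.$$

1. *If $T\ge T^*$, Algorithm 1 with features (G) and tuning (2.2) runs in polynomial time. With probability tending to one, uniformly over the model, $\widehat K=K$ and, after relabeling,*
$$\widehat\Lambda_k=\Lambda_k,\qquad\|\widehat\theta_k-\theta_k\|\le N^{-1/2+o(1)}\qquad\text{for all }k.$$
2. *If $T<T^*$, then $\limsup_N\mathcal S_N(T)\le\eta_L$.*

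With one influencer per community and a bounded number of communities, five snapshots suffice and four do not. The next result covers growing $T$.

**Theorem 2.2.** *Suppose Assumptions 1 and 2 hold and $p=1$. Fix $\xi>0$, let $2\le K\le N^{1-\xi}$, and put*
$$\lambda=1+\frac{\log K}{\log(e\log N/\log K)}.$$
*There are constants $c,C>0$ with the following properties. If $T\ge C\lambda$, a polynomial-time estimator using $K$ and $L$ recovers $\mathcal I$ with probability tending to one. If $1\le T\le c\lambda$, then $\mathcal S_N(T)\to0$.*

Thus a bounded number of observations suffices exactly when $K$ is at most polylogarithmic in $N$. The usual order $\log N$ is needed only when $K$ is a power of $N$.

**Theorem 2.3.** *Fix $K\ge2$, $T$ and $p\in(0,1]$, and let Assumption 1 hold. Suppose either that Assumption 2 holds, or that Assumption 3 holds and $T\ge2\lceil\log_2K\rceil+1$. Put*
$$q=\mathsf P\{\mathrm{Bin}(T-1,p^s)\ge3s+1\}.$$
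*Then*
$$q^K\le\liminf_N\mathcal S_N(T)\le\limsup_N\mathcal S_N(T)\le q^K+\eta_L.$$
*Algorithm 1 attains the first inequality, with features (G) in the first case and (M) in the second.*

For $p=1$, the threshold $3s+2$ therefore remains exact for unknown noise distributions whenever $K\le2^{\lfloor(3s+1)/2\rfloor}$. For $p<1$, the relevant sample size in a short panel is $Tp^s$, in place of the $Tp^2$ that governs covariance-based estimators. Only the silence of the influencers affects the limit.

The last result connects our normalization with that of CHK.

**Proposition 2.4.** *Fix $K\ge2$, $T$ and $\alpha\in[0,1]$. Let $p=1$, $L\ge4s$, and let Assumption 2 hold. Suppose $\Theta=N^{-(1-\alpha)/2}\Theta^0$, where $\Theta^0$ is nonnegative and satisfies Assumption 1, so that $\|\Theta\|^2\asymp N^\alpha$.*

1. *If $\alpha>0$ and $T-1>Ks(1+2/\alpha)$, then $\mathcal S_N(T)\to1$.*
2. *If $\alpha(T-1-s)<2s$, then $\mathcal S_N(T)\to0$.*

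In this family, some fixed $T$ suffices if and only if $\alpha>0$. The spectral condition of CHK places them at $\alpha=0$.

**Remark 2.1.** We recover the influencers and the rows $\theta_k$, but not the memberships. With $S=I$ and all paths known, assigning a user to one of two communities has error probability $\mathsf P\{\mathcal N(0,1)>\|\mu_k-\mu_l\|/2\}$. This does not vanish for bounded $T$.

## 3 Conclusion

When followers respond appreciably to their influencers, a large cross-section can replace a long time series. We found the exact number of snapshots for polylogarithmically many communities, and its order for all $K\le N^{1-\xi}$.

The results are asymptotic, and the tuning (2.2) is chosen for the proofs. They rely on equal coefficients within communities, and the bound on $\|S\|$ excludes pervasive common shocks. For growing $K$, we also use Gaussian noise of known variance. Determining the thresholds without these restrictions, and the computational cost when $s$ grows, remains open.

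## 4 Proof of the main results

The masks are independent of the process, so we condition on them in the upper bounds. All estimates are uniform over the model.

### 4.1 Preliminary lemmata

**Lemma 4.1.** *Let $T\le N$. Under Assumptions 1 and 3:*

- *(a) With probability at least $1-1/N$, $\max_{i,\,1\le t\le T}|Y_{it}|\le R:=C\sqrt{\log N}$.*
- *(b) Given $\mathcal F_{t-1}$, the variable $b^\top Y_t$ has density at most $L/\|b\|$. Hence, given $\mathcal F_{t-2}$, each of $\mu_{kt}$ and $\mu_{kt}-\mu_{lt}$, $k\ne l$, has density at most $L^2$.*
- *(c) The joint density of $(\mu_1,\dots,\mu_K)$ is at most $L^{2KT}$.*

*Under Assumption 2, in addition:*

- *(d) The covariance matrices of $\mu_k$ and of $(y_i,y_j)$ have norm at most $C$. Also, $\mathsf P\{\rho^2>C(T+\log K+x)\}\le e^{-x}$ for $x\ge0$.*
- *(e) Given the other paths, $\mu_k$ has density at most $(L^3K)^{T/2}$.*

*Proof.* We have $Y_t=\sum_{h\ge0}\Theta^hW_{t-h}$, and the rows of $\Theta^h$ have $\ell_1$-norm at most $(1-1/L)^h$. Thus $\|Y_{it}\|_{\psi_2}\le L^2$, which gives (a). Part (b) follows from the density condition and from $\|\theta_k\|,\|\theta_k-\theta_l\|\ge1/L$.

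Write $m_t=(\mu_{1t},\dots,\mu_{Kt})^\top$. Then
$$m_{t+1}=Bm_t+V^\top W_t,\qquad B_{kl}=\sum_{j\in C_l}\theta_{kj},\qquad\|B\|\le\sqrt K.\tag{4.1}$$
Since $\sigma_K(V)\ge1/L$, the density of $V^\top W_t$ is at most $L^{2K}$. This proves (c).

Under Assumption 2, $\operatorname{Var}Y_{it}\le L^2$. If $\|b\|_1,\|b'\|_1\le1$, it follows that
$$|\operatorname{Cov}(b^\top Y_{t+h},b'^\top Y_t)|\le L^2(1-1/L)^h.$$
Summing over $h$ bounds the covariance matrices. The Gaussian tail bound then completes (d).

For (e), the vectors $m_1$ and $m_{t+1}-Bm_t$ are independent Gaussians with covariances at least $L^{-3}I$. The joint precision matrix of all paths therefore has norm at most $L^3(1+\sqrt K)^2\le4L^3K$. The conditional precision of $\mu_k$ is a principal submatrix of it. ∎

By (b), with probability at least $1-\eta$,
$$\min_k|\mu_{kT}|\ \wedge\ \min_{k\ne l}|\mu_{kT}-\mu_{lT}|\ \ge\ \eta/(2L^2K^2).\tag{4.2}$$

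**Lemma 4.2.** *Suppose the conclusions (a) and (b) of Lemma 4.1 hold, and let $\varepsilon\in(0,1)$. Let $b$ have support $\Lambda^*$ with $1\le|\Lambda^*|\le s$. Suppose $\|b\|_1\le1$, the nonzero entries of $b$ have modulus at least $b_0$, and $|\mathcal T(\Lambda^*)|\ge r(|\Lambda^*|)$. Outside the exceptional event of (a) and an event of probability at most*
$$\sum_{\ell=1}^s(3sRN/\varepsilon)^\ell\,(6L\varepsilon/b_0)^{r(\ell)},\tag{4.3}$$
*Step 4 returns $\Lambda^*$ for every $z$ with $\max_{t\ge2}|z_t-b^\top Y_{t-1}|\le\varepsilon$.*

*Moreover, let $\ell=|\Lambda^*|$ and $x\in(0,1)$. Outside a further event of probability at most $(3sR/x)^\ell(12Lx)^{r(\ell)}$, the returned vector satisfies $\|c-b\|\le\varepsilon/x$.*

*Proof.* The set $\Lambda^*$ is admissible, with $c=b$. Suppose another set $\Lambda$ of size $\ell\le|\Lambda^*|$ is admissible, with vector $c$. Round $c$ to a point $c'$ of a grid of mesh $\varepsilon/(sR)$ in $[-1,1]^\Lambda$. Then
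$$|(b-c')^\top Y_{t-1}|\le3\varepsilon\qquad\text{for all }t\in\mathcal T(\Lambda).$$
Since $\Lambda$ misses an element of $\Lambda^*$, we have $\|b-c'\|\ge b_0$.

Fix $\Lambda$ and $c'$, and apply Lemma 4.1(b) successively at $r(\ell)$ times in $\mathcal T(\Lambda)$. The displayed event has probability at most $(6L\varepsilon/b_0)^{r(\ell)}$. There are at most $N^\ell$ sets and $(3sR/\varepsilon)^\ell$ grid points per set, which gives (4.3). This event does not involve $z$, so $z$ may depend on the data.

If $\|c-b\|>\varepsilon/x$, then $g=(c-b)/\|c-b\|$ satisfies $|g^\top Y_{t-1}|\le2x$ on $\mathcal T(\Lambda^*)$. Round $g$ at mesh $x/(sR)$. The rounded vector has norm at least $1/2$, and the same argument gives the second claim. ∎

The next two lemmata are proved in Appendix A.

**Lemma 4.3.** *Use (G) under Assumption 2, or (M) under Assumption 3. With probability at least $1-\eta$, every matrix and vector $\widehat{\mathsf M}[\cdot]$ used in Steps 1–3 differs in norm from $\mathsf M[\cdot]$ by at most*
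$$\Delta=\exp\{C(D+T+\rho^2)\}\sqrt{K/(\eta|\mathcal O|)}.$$

**Lemma 4.4.** *There is an absolute constant $C_0$ with the following property. Let $\kappa\ge2$ be an upper bound for*
$$K,\quad\|\Phi\|,\quad\|\Psi\|,\quad\sigma_K(\Phi)^{-1},\quad\sigma_K(\Psi)^{-1},\quad\pi_k^{-1},\quad|\mu_{kt}|,\quad|\mu_{kT}|^{-1},\quad|\mu_{kT}-\mu_{lT}|^{-1}.$$
*Suppose the moment errors are at most $\Delta\le N^{-1/4}$ and $\kappa^{C_0}\le N^{1/4}$. Then $\widehat K=K$ and, after relabeling, $\max_{k,t}|\widehat\mu_{kt}-\mu_{kt}|\le\kappa^{C_0}\Delta$.*

Since $\sum_\beta u_\beta(x)^2=e^{\|x\|^2}$, we always have
$$\|\Phi\|,\ \|\Psi\|\le\sqrt K\,e^{\rho^2/2}.\tag{4.4}$$
The main task is to bound $\sigma_K(\Phi)$ from below. The next two lemmata do this for features (G), where $\Psi=\Phi$, under Assumptions 1 and 2.

**Lemma 4.5.** *Let $T>a$ be fixed, $K=O((\log N)^a)$, and $D$ be as in (2.2). With probability tending to one, $\sigma_K(\Phi)\ge\exp(-CD\log\log N)$.*

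*Proof.* The number of features is $J=\binom{D+T}T\ge D^T/T!$, which exceeds $K$ for large $N$. Fix $k$ and condition on the other paths. Choose a unit vector $c$ orthogonal to $u(\mu_l)$ for all $l\ne k$, and put $P=c^\top u$. The distance from $u(\mu_k)$ to the span of the other columns of $\Phi$ is at least $|P(\mu_k)|$.

Let $\mathcal Q=[-\log N,\log N]^T$. Markov's inequality for derivatives of polynomials, applied repeatedly on $[-1,1]^T$, gives
$$|c_\beta|\le|\partial^\beta P(0)|\le D^{2D}\sup_{\mathcal Q}|P|.$$
Hence $\sup_{\mathcal Q}|P|\ge J^{-1/2}D^{-2D}$.

We use the inequality of Brudnyi and Ganzburg (1973). For a convex body $\mathcal Q\subset\mathbb R^T$, a subset $E$ of positive volume and a polynomial $P$ of degree at most $D$, it states that
$$\sup_{\mathcal Q}|P|\le(4T|\mathcal Q|/|E|)^D\sup_E|P|.$$
Consequently, $E=\{x\in\mathcal Q:|P(x)|\le\eta^D\sup_{\mathcal Q}|P|\}$ has volume at most $4T\eta|\mathcal Q|$. By Lemma 4.1(e), the conditional probability that $\mu_k\in E$ is at most
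$$4T\eta\,(2\log N)^T(L^3K)^{T/2}.$$
This is below $1/(K\log N)$ for $\eta=(\log N)^{-C}$ with $C$ large.

With probability tending to one, every path lies in $\mathcal Q$ and avoids its set $E$. Each column of $\Phi$ is then at distance at least $\eta^DJ^{-1/2}D^{-2D}$ from the span of the others. The value $\sigma_K(\Phi)$ is at least $K^{-1/2}$ times the smallest of these distances. ∎

**Lemma 4.6.** *Put $h=\log N/\log K$. Suppose $K\ge\log N$ and $h\ge h_0$, where $h_0$ is a sufficiently large constant. Let*
$$T=\lceil24\log K/\log h\rceil\vee(5s+5),\qquad D=2\lceil\sqrt h\,\log K\rceil.$$
*With probability at least $1-2/K$, we have $\rho^2\le C\log K$ and $\sigma_K(\Phi)\ge h^{-D/2}/(2\sqrt K)$.*

*Proof.* Since $T\le C\log K$, Lemma 4.1(d) gives $\rho^2\le\rho_0^2:=C\log K$ with probability at least $1-1/K$.

The vector $\mu_k-\mu_l$ has density at most $L^{2T}$, and a ball of radius $x\sqrt T$ has volume at most $(5x)^T$. Take $x=K^{-3/T}/(5L^2)$. With probability at least $1-1/K$, all pairs then satisfy
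$$\|\mu_k-\mu_l\|^2\ge cTK^{-6/T}\ge c\,h^{-1/4}\log K/\log h.$$

Consider the polynomials of degree $D$
$$P_k(x)=\Big(1-\frac{\sum_t(x_t-\mu_{kt})^2}{4\rho_0^2}\Big)^{D/2}.$$
We have $P_k(\mu_k)=1$. For $l\ne k$ and large $h_0$,
$$0\le P_k(\mu_l)\le\exp(-c\,h^{1/4}\log K/\log h)\le1/(2K).$$
The matrix $(P_k(\mu_l))_{k,l}$ therefore has smallest singular value at least $1/2$.

Write $P_k=c_k^\top u$. The $u_\beta$ are orthonormal for a standard complex Gaussian vector $\zeta\in\mathbb C^T$, and $\mathsf E\|\zeta\|^{2D}\le(T+D)^D$. By Minkowski's inequality,
$$\|c_k\|^2=\mathsf E|P_k(\zeta)|^2\le\mathsf E\Big(\frac32+\frac{\|\zeta\|^2}{2\rho_0^2}\Big)^D\le\Big(\frac32+\frac{T+D}{2\rho_0^2}\Big)^D\le h^D.$$
The claim follows from $(P_k(\mu_l))_{k,l}=[c_1,\dots,c_K]^\top\Phi$. ∎

We now state two lower bounds, proved in Appendix B. The first uses the following *cyclic prior*.

Take $S=I$, $p_i=p$, and a fixed partition into sets whose sizes differ by at most one. Fix $K_0\in\{2,\dots,K\}$. For each $k\le K_0$, independently, let $\Lambda_k$ be a uniform $s$-subset of $C_{k+1}$, with indices taken modulo $K_0$. Its coefficients are independent and uniform on $[\tau,2\tau]$. Each community $k>K_0$ follows one fixed member of its own, with coefficient $1/2$. For $\tau=1/L$ and $L\ge4s$, these models satisfy Assumptions 1 and 2.

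**Lemma 4.7.** *Fix $s,T,K_0$, an integer $r_0\ge2s$, and $c_0,\eta>0$. There is a constant $A$, depending only on these, with the following property. Let $k\le K_0$ and $n=|C_k|\ge2s$, and suppose $\tau\le1/(4s)$ and $n\tau^2\ge c_0$. Under the cyclic prior, every estimator satisfies*
$$\mathsf P\{\widehat{\mathcal I}=\mathcal I,\ |\mathcal T(\Lambda_k)|\le r_0\}\le\eta+A(1+n\tau^2)^{(r_0-s)/2}\,n^{-s}.$$

**Lemma 4.8.** *Let $K\le N^{1-\xi}$, $T\le\log N$ and $\rho_0^2=C_1(T+\log K)$, where $C_1$ is a large absolute constant. Suppose an integer $D\ge\rho_0^2$ satisfies*
$$(e\rho_0^2/D)^{D/2}\le e^{-5\rho_0^2}/(3N),$$
*and put $J=\binom{D+T}T$. Under Assumptions 1 and 2,*
$$\mathcal S_N(T)\le C/K+o(1)+\exp\{C(J\log N+KT)-\xi K\log N\}.$$

### 4.2 Proof of Theorem 2.1

*Part 1.* We use only the upper bound $K=O((\log N)^a)$. With probability tending to one, $\rho^2\le C\log\log N$. Apply (4.2) and Lemma 4.3 with $\eta=1/\log N$, together with (4.4) and Lemma 4.5. They show that Lemma 4.4 applies with
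$$\kappa\le\exp\Big\{\frac{C\log N}{(\log\log N)^2}\Big\},\qquad\Delta\le N^{-1/2}\exp\Big\{\frac{C\log N}{(\log\log N)^2}\Big\}.$$
Hence $\widehat K=K$ and $\max_{k,t}|\widehat\mu_{kt}-\mu_{kt}|\le\varepsilon$ for large $N$.

Since $T-1\ge3s+1$, Lemma 4.2 applies to each $b=\theta_k$ with $b_0=1/L$. The $\ell$-th term of (4.3) is
$$N^{\ell+o(1)}\varepsilon^{2\ell+1}=N^{-1/2+o(1)}.$$
A union bound over the $K$ communities gives $\widehat\Lambda_k=\Lambda_k$ for all $k$. The second part of Lemma 4.2, with $x=\exp(-\log N/\log\log N)$, gives the bound on $\widehat\theta_k$. The number of features is polylogarithmic, so the running time is polynomial.

*Part 2.* If $T<T^*$, then $T\le3s+1$ or $T\le a$.

Suppose $T\le3s+1$. We may assume $L\ge4s$. Use Lemma 4.7 with $K_0=2$, $r_0=3s$, $c_0=1$ and $\tau=1/L$. The event $|\mathcal T(\Lambda_1)|\le3s$ is certain and $n\to\infty$, so
$$\limsup_N\mathcal S_N(T)\le\eta+AL^{-2s}.$$
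Here $A$ does not depend on $L$. The infimum of the right-hand side over $\eta$ therefore tends to $0$ as $L\to\infty$.

Suppose $T\le a$. Then $K\to\infty$ and $\rho_0^2=O(\log\log N)$. The choice $D=\lceil3\log N/\log\log N\rceil$ satisfies the condition of Lemma 4.8, and
$$J=O\big((\log N/\log\log N)^T\big)=o(K).$$
Thus $\mathcal S_N(T)\to0$. ∎

### 4.3 Proof of Theorem 2.2

Put $h=\log N/\log K$. Surplus observations can be discarded, so for the upper bound it suffices to succeed with some $T\le C\lambda$. There are three cases.

*Case 1: $K\le\log N$.* The proof of Theorem 2.1 with $a=1$ shows that $T=3s+2$ suffices.

*Case 2: $K>\log N$ and $h\ge h_0$.* Take $T$ and $D$ from Lemma 4.6, and put $\varepsilon=N^{-1/4}$ and $r(\ell)=5\ell+4$. Use $\eta=1/K$ in (4.2) and Lemma 4.3. With probability tending to one,
$$\kappa\le N^{C\log h/\sqrt h},\qquad\Delta\le N^{-1/2+C/\sqrt h}.$$
For large $h_0$, Lemma 4.4 recovers all paths within $\varepsilon$. Each term of (4.3) is $N^{-1+o(1)}$ and $K\le N^{1/h_0}$, so all supports are found. The number of features is at most $2^{D+T}\le N$.

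*Case 3: $h<h_0$.* Now $\lambda\asymp\log N$, and a standard row-by-row argument suffices. Put $\eta=1/(64L^3)$ and $T=\lceil C\log N\rceil$. By Lemma 4.1(d) and the Hanson–Wright inequality, all sample second moments at lags $0$ and $1$ are within $\eta$ of their means, with probability at least $1-1/N$.

For $i\in C_k$ and $\|b\|_1\le1$, the loss $(T-1)^{-1}\sum_{t\ge2}(Y_{it}-b^\top Y_{t-1})^2$ is then within $4\eta$ of
$$1+(b-\theta_k)^\top\operatorname{Var}(Y_1)(b-\theta_k).$$
Since $\operatorname{Var}(Y_1)\succeq I/L$, its minimizer $\widehat b$ over the $\ell_1$-ball satisfies $\|\widehat b-\theta_k\|^2\le8L\eta<1/(4L^2)$. Thresholding at $1/(2L)$ gives $\Lambda_k$.

*Lower bound.* Let $c\le1/2$ and $1\le T\le c\lambda$. Then $\lambda\ge2$, which implies $K\ge eh$ and hence $K\to\infty$. It also implies
$$T\le T_0:=2c\log K/\log(eh).$$
The condition of Lemma 4.8 holds with $D=\lceil C_2\log N\rceil$ for a large absolute constant $C_2$. The function $T\log\{e(1+D/T)\}$ is increasing in $T$, so for small $c$,
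$$\log J\le T_0\log\{e(1+D/T_0)\}\le2c\,\{C+\log(1/c)\}\log K\le\tfrac12\log K.$$
The exponent in Lemma 4.8 is at most $(C\sqrt K+2CcK-\xi K)\log N$. It tends to $-\infty$ when $c$ is small. ∎

### 4.4 Proof of Theorem 2.3

For the first inequality we may assume $T\ge3s+2$, since otherwise $q=0$. With probability tending to one, $|\mathcal O\cap C_k|\ge p^T|C_k|/2$ for all $k$. Under Assumption 2, the paths are then recovered within $\varepsilon$ exactly as in Section 4.2.

Under Assumption 3, use (M). The $2^D\ge K$ features in $u$ are linearly independent functions. Thus $\det(\Phi^\top\Phi)$ is a nonzero polynomial in the paths, and so is $\det(\Psi^\top\Psi)$. The paths have bounded second moments and, by Lemma 4.1(c), a bounded joint density. On a fixed cube, the set where a nonzero polynomial has modulus at most $x$ has volume tending to zero as $x\to0$. Hence $\kappa=O_{\mathsf P}(1)$ and $\Delta=O_{\mathsf P}(N^{-1/2})$, and again the paths are recovered within $\varepsilon$.

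By Lemma 4.2, the algorithm succeeds, up to probability $o(1)$, whenever
$$|\mathcal T(\Lambda_k)|\ge3|\Lambda_k|+1\qquad\text{for all }k.$$
Each of these $K$ events has probability at least $q$ and is increasing in the independent masks. By Harris's inequality, their intersection has probability at least $q^K$.

For the last inequality, use the cyclic prior with $K_0=K$ and $\tau=1/L$. It lies in both model classes. The supports are disjoint, so the counts $|\mathcal T(\Lambda_k)|$ are independent $\mathrm{Bin}(T-1,p^s)$ variables. Applying Lemma 4.7 with $r_0=3s$ to each $k$ gives
$$\limsup_N\mathcal S_N(T)\le q^K+K(\eta+AL^{-2s}).$$
Take the infimum over $\eta$ as before. ∎

### 4.5 Proof of Proposition 2.4

Let $\theta_k^0$ be the rows of $\Theta^0$ and put $b=\sum_k|C_k|\theta_k^0/N$. By nonnegativity, $b$ has support $\mathcal I$ and nonzero entries at least $1/(L^2K)$. Also,
$$z_t:=N^{(1-\alpha)/2}\,\frac1N\sum_iY_{it}=b^\top Y_{t-1}+O_{\mathsf P}(N^{-\alpha/2}).$$
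Parts (a) and (b) of Lemma 4.1 remain valid for $Y_t$ and $b^\top Y_t$. Apply Lemma 4.2 with $Ks$ in place of $s$, with $\varepsilon=N^{-\alpha/2}\log N$, and with $r(\ell)=\lfloor\ell(1+2/\alpha)\rfloor+1$. Every term of (4.3) tends to zero, which proves Part 1.

For Part 2, use Lemma 4.7 with $K_0=K$, $\tau=N^{-(1-\alpha)/2}/L$ and $r_0=(T-1)\vee2s$. The bound is $\eta+O(N^{\alpha(r_0-s)/2-s})$, and the exponent is negative. Since $\eta$ is arbitrary, $\mathcal S_N(T)\to0$. ∎

## Appendix A. Proof of Lemmata 4.3 and 4.4

*Proof of Lemma 4.3.* Only multi-indices with $|\beta|\le2D+1$ occur, and there are at most $2^{2D+1+T}$ of them. Under (M), all of them lie in $\{0,1\}^T$. For nonzero $\gamma$ of this kind, put
$$\zeta_{k\gamma}=\frac1{|\mathcal O|\sqrt{\gamma!}}\sum_{i\in\mathcal O\cap C_k}\mathrm{He}_\gamma(w_i).$$
We have $\mathsf E\,\mathrm{He}_\gamma(w_i)\mathrm{He}_\gamma(w_j)=\gamma!\,S_{ij}^{|\gamma|}$. Under Assumption 2 this is the Hermite covariance identity. For $\gamma\in\{0,1\}^T$ it follows from independence over time, whatever the distribution.

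The entrywise $m$-th power of $S$ has norm at most $L^m$. Hence $\sum_k\mathsf E\zeta_{k\gamma}^2\le L^{|\gamma|}/|\mathcal O|$. By Markov's inequality, with probability at least $1-\eta$,
$$\sum_{k,\gamma}\zeta_{k\gamma}^2\le e^{C(D+T)}/(\eta|\mathcal O|).$$

The addition formula $\mathrm{He}_\beta(\mu+w)=\sum_{\gamma\le\beta}\binom\beta\gamma\mu^{\beta-\gamma}\mathrm{He}_\gamma(w)$ and (2.1) give
$$\widehat{\mathsf M}[u_\beta]-\mathsf M[u_\beta]=\sum_k\sum_{0\ne\gamma\le\beta}\binom\beta\gamma^{1/2}u_{\beta-\gamma}(\mu_k)\,\zeta_{k\gamma}.$$
This identity holds pathwise, so the dependence between paths and innovations causes no difficulty. By Cauchy–Schwarz, its square is at most $K2^{|\beta|}e^{\rho^2}\sum_{k,\gamma}\zeta_{k\gamma}^2$.

Each entry of $uv^\top$, $x_Tuv^\top$, $u$ or $x_tu$ is some $u_\beta$ times a factor of at most $2^D\sqrt{2D+1}$. The vectors $u,v$ have at most $2^{D+T}$ entries. Passing from entries to norms proves the lemma. ∎

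*Proof of Lemma 4.4.* Constants in this proof are absolute. Put $\Pi=\operatorname{diag}(\pi_k)$ and $\Omega=\operatorname{diag}(\mu_{kT})$. The targets of Step 1 are
$$M_0=\Phi\Pi\Psi^\top,\qquad M_1=\Phi\Pi\Omega\Psi^\top.$$
Since $\sigma_K(M_0)\ge\kappa^{-3}$, Weyl's inequality gives $\widehat K=K$ and $\|\widetilde M_0-M_0\|\le2\Delta$.

For matrices of equal rank, $\|A^+-B^+\|\le3\|A^+\|\|B^+\|\|A-B\|$ (Stewart and Sun, 1990). Therefore $\widehat M_1\widetilde M_0^+$ is within $\kappa^C\Delta$ of
$$M_1M_0^+=\Phi\Omega\Phi^+.$$

Complete the columns of $\Phi$ by an orthonormal basis of their orthogonal complement. The resulting matrix $G$ has $\|G\|,\|G^{-1}\|\le\kappa$, and
$$G^{-1}\widehat M_1\widetilde M_0^+G=\operatorname{diag}(\Omega,0)+E,\qquad\|E\|\le\kappa^C\Delta.$$
For large $C_0$, the norm $\|E\|$ is below $1/(4\kappa)$. By the Bauer–Fike theorem and continuity of eigenvalues, exactly one eigenvalue lies within $\|E\|$ of each $\mu_{kT}$, and the rest lie within $\|E\|$ of zero. The former are real, since the matrix is real.

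Let $g$ be a unit eigenvector for the eigenvalue near $\mu_{kT}$. The eigenvalue equation shows that its coordinates other than the $k$-th have total norm at most $2\kappa\|E\|$. Up to sign, $Gg$ is thus within $\kappa^C\Delta$ of $u(\mu_k)$. The constant coordinate of $u(\mu_k)$ equals $1$, so rescaling gives $\|\widehat\Phi-\Phi\|\le\kappa^C\Delta$.

Finally, $\Phi^+\mathsf M[u]=(\pi_k)_k$ and $\Phi^+\mathsf M[x_tu]=(\pi_k\mu_{kt})_k$. Since $\pi_k\ge1/\kappa$, the same pseudoinverse bound controls the ratios in Step 3. ∎

## Appendix B. Lower bounds

Both proofs use one observation. Let a target be uniform on $M$ values, and let $\mathsf Q$ be a law for the data that does not depend on the target. Let $\mathcal L$ be the likelihood ratio of the true law, given the parameter, with respect to $\mathsf Q$. Then every estimator satisfies
$$\mathsf P(\text{the estimator is correct},\ \mathcal L\le b)\le b/M.\tag{B.1}$$
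Indeed, under $\mathsf Q$ the estimator is correct with average probability at most $1/M$.

*Proof of Lemma 4.7.* The communities beyond $K_0$ are independent of the others and have a known law, so we ignore them. In addition to the data and the masks, reveal:

- the partition and all $\theta_l$ with $l\ne k$;
- the initial means $m_1=(\mu_{11},\dots,\mu_{K_01})$;
- all $Y_{it}$ with $i\notin C_{k+1}$ and $1\le t\le T$.

A correct $\widehat{\mathcal I}$ now identifies $\Lambda_k=\mathcal I\cap C_{k+1}$. This set is uniform on $M=\binom{|C_{k+1}|}s\ge(n/2s)^s$ values. Every $\mu_{lt}$ with $l\ne k$ is a function of the revealed data.

Write $\Lambda=\Lambda_k$, and let $\vartheta\in[\tau,2\tau]^s$ be its coefficients. Factor the density of the revealed data in time order. Only two kinds of factors depend on $(\Lambda,\vartheta)$.

The first is the density of $m_1$. It is centered Gaussian with covariance at least $\tau^2I$, by (4.1).

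The second is the conditional density of $\bar y_t=n^{-1}\sum_{i\in C_k}Y_{it}$ for $t\ge2$. Given the revealed past, the unobserved values $Y_{j,t-1}$, $j\in C_{k+1}$, are independent $\mathcal N(\mu_{k+1,t-1},1)$. Hence $\bar y_t$ is conditionally Gaussian. For $t\in\mathcal T(\Lambda)$ it has mean $\vartheta^\top Y_{\Lambda,t-1}$ and variance $1/n$. For other $t$ its variance is at least $\tau^2$. The deviations $Y_{it}-\bar y_t$, $i\in C_k$, are independent of $\bar y_t$ and have a law free of the parameters.

Define $\mathsf Q$ by replacing these factors with $\mathcal N(0,\tau^2I)$ and $\mathcal N(0,\tau^2)$, respectively. Let $r=|\mathcal T(\Lambda)|$. Let $X$ be the $r\times s$ matrix with rows $Y_{\Lambda,t-1}^\top$, $t\in\mathcal T(\Lambda)$, and let $\bar y$ collect the corresponding $\bar y_t$. Integrating out $\vartheta$ gives
$$\mathcal L\le Z\,(n\tau^2)^{r/2}\,\tau^{-s}\int_{[\tau,2\tau]^s}e^{-n\|\bar y-X\vartheta\|^2/2}\,d\vartheta,\qquad Z=\exp\Big\{\frac{\|m_1\|^2+\sum_{t\ge2}\bar y_t^2}{2\tau^2}\Big\}.$$
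For $r\ge s$, extend the integral to $\mathbb R^s$ to obtain
$$\mathcal L\le(2\pi)^{s/2}Z\,\det(X^\top X)^{-1/2}\,(n\tau^2)^{(r-s)/2}.$$
For $r<s$, bound the integrand by one to obtain $\mathcal L\le Z(n\tau^2)^{r/2}$.

It remains to show that the random factors are tight, uniformly in $N$ and $\tau$. We have $\operatorname{Var}Y_{it}\le4$ and $\mathsf E\mu_{lt}^2\le16s^2\tau^2$. Together with $1/n\le\tau^2/c_0$, this makes $Z$ tight. Given the masks and parameters, $X$ has density at most one and entries of variance at most $4$. The polynomial sublevel-set argument of Section 4.4 therefore makes $\det(X^\top X)^{-1/2}$ tight.

Since $r_0\ge2s$, outside an event of probability $\eta$ the inequality $r\le r_0$ implies $\mathcal L\le A'(1+n\tau^2)^{(r_0-s)/2}$. Apply (B.1). ∎

*Proof of Lemma 4.8.* Take $S=I$ and choose distinct users $j_1,\dots,j_K$ uniformly at random. Place $j_k$ in $C_k$ and set $\theta_k=e_{j_k}/2$. Give all other users independent uniform labels. Since $N/K\ge N^\xi$, Assumption 1 holds with probability $1-o(1)$.

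Reveal the initial values $Y_{j_k,0}$, but not the indices $j_k$. The influencers' records $x_k=y_{j_k}$ are independent AR(1) paths with coefficient $1/2$. Given these paths and their initial values, the other records are i.i.d. with density
$$f_\mu(y)=\frac1K\sum_k\varphi(y-\mu_k).$$
Here $\operatorname{Var}x_{kt}=4/3$ and $\operatorname{Var}\mu_{kt}=1/3$. By Gaussian tails and Chebyshev's inequality, with probability at least $1-C/K$,
$$\max_k\|\mu_k\|\le\rho_0,\qquad\frac1K\sum_k\|\mu_k\|^2\le T,\qquad\frac1K\sum_k\|x_k\|^2\le2T.\tag{B.2}$$
Let $\mathfrak F$ be the family of densities $f_\mu$ satisfying the first two conditions.

*Step 1: a net.* Use the Hilbert norm $\|f\|_*^2=\int f^2/\varphi$. In the orthonormal basis $\varphi\,\mathrm{He}_\beta/\sqrt{\beta!}$, the density $f_\mu$ has coordinates $K^{-1}\sum_ku_\beta(\mu_k)$. The $J$ coordinates with $|\beta|\le D$ have total norm at most $e^{\rho_0^2/2}$. The remaining ones have total norm at most
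$$\Big(\sum_{m>D}\rho_0^{2m}/m!\Big)^{1/2}\le(e\rho_0^2/D)^{D/2}\le\eta/3,\qquad\eta:=e^{-5\rho_0^2}/N.$$
A volume argument in $\mathbb R^J$ now gives an $\eta$-net $\mathfrak N\subset\mathfrak F$ with
$$\log|\mathfrak N|\le J\log(1+6e^{\rho_0^2/2}/\eta)\le CJ\log N.$$

*Step 2: comparison within the net.* Let $\tilde f=f_{\tilde\mu}\in\mathfrak N$ be within $\eta$ of $f=f_\mu\in\mathfrak F$. Convexity of $x\mapsto1/x$ gives
$$\frac f{\tilde f}(y)\le\frac1{K^2}\sum_{k,l}\exp\{y^\top(\mu_k-\tilde\mu_l)+\rho_0^2/2\}.$$
Thus $(\int(f/\tilde f)^2\varphi)^{1/2}\le e^{5\rho_0^2}$. By Cauchy–Schwarz,
$$\int f\,\big(\log(f/\tilde f)\big)_+\le\int\frac f{\tilde f}\,|f-\tilde f|\le e^{5\rho_0^2}\|f-\tilde f\|_*\le\frac1N.\tag{B.3}$$

*Step 3: change of measure.* Under $\mathsf Q$, let the initial values keep their law. Independently, draw a density uniformly from $\mathfrak N$, and draw all $N$ records i.i.d. from it. This law does not depend on $(j_1,\dots,j_K)$. On the event (B.2),
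$$\log\mathcal L\le\log|\mathfrak N|+\sum_k\log\frac{\varphi(x_k-\mu_k)}{\tilde f(x_k)}+\sum_{i\notin\mathcal I}\log\frac{f(y_i)}{\tilde f(y_i)}.$$
Jensen's inequality gives $\tilde f(x)\ge(2\pi)^{-T/2}\exp(-\|x\|^2-T)$. The first sum is therefore at most $3KT$. By (B.3) and Markov's inequality, the second sum exceeds $K$ with probability at most $1/K$.

Hence $\log\mathcal L\le C(J\log N+KT)$ outside an event of probability $C/K$. The set $\mathcal I$ is uniform on $\binom NK\ge\exp(\xi K\log N)$ values, and (B.1) completes the proof. ∎
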